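\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\KM}{\hat\Delta_r^{KM}(t^*)}

\begin{document}

\title{\bf An Elementary Proof of the Large Sample Properties of the Weighted Kaplan--Meier Restricted Mean Survival Time Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted Kaplan--Meier curves are used to compare restricted mean survival times across the regions of a clinical trial. Theorem~1 of Hua, Hong and Wang (2024) states that the resulting treatment effect estimator is consistent and asymptotically normal, and gives a variance estimator. We prove these properties without martingales, empirical process theory, U-statistics or the functional delta method. The argument applies one elementary inequality twice to the classical Duhamel identity. It allows ties and unbounded, estimated weights. The printed theorem omits a hypothesis used in its proof, and two examples show that it is false without one. Under that hypothesis we prove all three conclusions. We also prove consistency and asymptotic normality under a weaker condition, which is necessary for consistency of the survival curves, and give the variance in that case.
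\end{abstract}

\section{Introduction}

\subsection{Restricted Means in Multi-Regional Clinical Trials}
The regions of a multi-regional clinical trial usually enroll different kinds of patients, which makes their treatment effects hard to compare. \citet{HHW}, henceforth HHW, weight every region to one target population and measure the effect by a difference in restricted mean survival time (RMST). Their first estimator integrates a weighted Kaplan--Meier (KM) curve \citep{XL,Conner}. Its large sample theory is their Theorem~1, the subject of this paper.

\subsection{Existing Proofs}
The KM estimator is nonlinear in the data, and the main task is to show that its second-order term is $o_p(n^{-1/2})$. Without weights, this has been done by martingale methods \citep{Gill,FH}, by partitions and exponential inequalities \citep{LS}, by U-statistics \citep{Stute}, and by weak convergence of empirical processes together with differentiability of the product integral \citep{GJ}.

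HHW follow the martingale route. They use Lenglart's inequality, the martingale central limit theorem and a limit theorem for functionals of the curve. \citet{DW} treat a weighted Nelson--Aalen estimator by empirical process theory. \citet{ZSY} obtain the influence function of the weighted KM curve with estimated propensity scores. Their short calculation assumes continuous event times and states the order of the second-order term without proof. \citet{Xu} work in discrete time. They show that consistency needs more than correct weights, and that it suffices for either the censoring or the event hazard to be free of the covariates.

\subsection{Objectives}
Our aim is a complete proof that needs only second moments, the law of large numbers and the ordinary central limit theorem. We write the estimation error exactly as an integral of a random function of bounded variation. Such an integral can be bounded by cutting the time axis into $k$ cells. With $k\approx n^{1/3}$, the bound shows that the curve converges at rate $n^{-1/3}$. With this rate inserted and $k\approx n^{5/9}$, the same bound shows that the second-order term is $O_p(n^{-5/9})$. The whole linearization is in Appendices B.2 and B.3.

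The ingredients are old. The identity is Duhamel's \citep{GJ}, which HHW also use. Bounding a function above and below on cells is the bracketing idea behind the Glivenko--Cantelli theorem \citep[Chapter 19]{vdV}, and partitions with a growing number of cells appear in \citet{LS}. The form of the influence function is known \citep{DW,ZSY}. Our contribution is the short argument that connects them.

The statement of HHW needs a correction. It cannot be proved from its listed assumptions alone, because it is false under them. We therefore state explicitly the hypotheses that its proof uses, together with the customary moment conditions.

Section~\ref{s2} gives the setting and Section~\ref{s3} the weights. Section~\ref{s4} states the theorem, Section~\ref{s5} gives the counterexamples, and Section~\ref{s6} concludes. All proofs are in the appendices.

\section{Basic Setup}\label{s2}

\subsection{Notations and Data Structure}
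Fix a region $r$ with $n$ enrolled patients. We omit $r$ from most symbols, and probabilities refer to these patients. A patient has covariates $X\sim F_r$, treatment $Z\in\{0,1\}$, potential event times $T(0),T(1)$ and censoring time $C$. With $T=T(Z)$, we observe $n$ independent copies of $(X,Z,U,\delta)$, where $U=\min(T,C)<\infty$ and $\delta=I(T\le C)$. Put
\[
N(t)=\delta I(U\le t),\qquad Y(t)=I(U\ge t),\qquad \pi(X)=P(Z=1\mid X).
\]
We write $\Pn$ for the sample average, $f_-$ for the left limit of $f$, and $\Delta f=f-f_-$. Survival functions equal one at $0-$. The truncation time $0<t^*<\infty$ is fixed. Integrals without limits are over $J=[0,t^*)$.

\subsection{Estimands and Assumptions}
Let $F^*$ be the target distribution of $X$, and let $S_z(t\mid X)=P\{T(z)>t\mid X\}$. Define
\[
S_z(t)=E_{F^*}S_z(t\mid X),\qquad d\Lambda_z=-\frac{dS_z}{S_{z-}},\qquad A_z(u)=\int_u^{t^*}S_z(t)\,dt.
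\]
The RMST in arm $z$ is $\mu_z=A_z(0)$, and the estimand is $\Delta_r(t^*)=\mu_1-\mu_0$. The proof in HHW uses this same relation between $\Lambda_z$ and $S_z$. Their statement instead writes $\Lambda_z$ as an average of $-\log S_z(t\mid X)$. The two agree when $S_z(t\mid X)$ is continuous and free of $X$.

\begin{assumption}[Identification]\label{a1}
(i) $\{T(0),T(1)\}\ind Z\mid X$ and $0<\pi(X)<1$. (ii) $\{T(0),T(1)\}\ind C\mid(X,Z)$. (iii) The density $\gamma=dF^*/dF_r$ exists.
\end{assumption}

These are Assumptions 1--3 of HHW. Their Assumption 4 serves to interpret the estimand and is not needed here. The ideal weight for arm $z$ is
\[
w_z=\gamma(X)q_z,\qquad q_z=\frac{I(Z=z)}{\pi(X)^z\{1-\pi(X)\}^{1-z}},
\]
so that $Ew_z=1$. Put $y_z(t)=E\{w_zY(t)\}$ and $y_z^{(2)}(t)=E\{w_z^2Y(t)\}$.

\begin{assumption}[Follow-up]\label{a2}
$y_z(t^*)>0$ for $z=0,1$.
\end{assumption}

HHW use this when they divide by the probability of being at risk. Their Web Appendix B also takes
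\[
M_z(t)=N(t)-\int_{[0,t]}Y\,d\Lambda_z
\]
to be a martingale in arm $z$, with the covariate-dependent weights treated as predictable. We keep only the following consequence of that hypothesis:
\begin{equation}
E\{M_z(t)\mid X,Z=z\}=0,\qquad t\in J,\ z=0,1. \tag{M}
\end{equation}
Most of our results need only the weaker centering condition
\begin{equation}
E\{w_zM_z(t)\}=0,\qquad t\in J,\ z=0,1. \tag{C}
\end{equation}
To interpret them, let $G_z(u\mid X)=P(C\ge u\mid X,Z=z)$. Assumption~\ref{a1} gives
\[
E\{dM_z(u)\mid X,Z=z\}=-G_z(u\mid X)\{dS_z(u\mid X)+S_z(u-\mid X)\,d\Lambda_z(u)\}.
\]
If $S_z(\cdot\mid X)$ is free of $X$, the expression in braces vanishes and (M) holds. In general that expression has mean zero under $F^*$, so (C) holds if $G_z$ is free of $X$. These are the two cases of \citet{Xu}. The simulation design of HHW is of the second kind.

\section{Weighting Methods}\label{s3}
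The estimated weight $\hat w_z$ is an estimate of $q_z$ times a sampling weight or a calibration weight. Multiplying all weights in an arm by one positive number changes neither the KM curve nor its variance estimator, so we may choose the scale.

\subsection{Sampling Weights}
\begin{assumption}[Weights]\label{a3}
We have $\hat w_z=w_z(X,Z;\hat\theta)$, where $w_z(\cdot;\theta)\ge0$ vanishes off arm $z$ and $w_z(\cdot;\theta_0)=w_z$. On a ball around $\theta_0$, this function has a continuous gradient $\dot w_z(\theta)$, and $E\{w_z^2+\sup_\theta|\dot w_z(\theta)|^2\}<\infty$. Moreover,
\[
\hat\theta-\theta_0=\Pn\ell+\zeta_n+o_p(n^{-1/2}).
\]
Here $\ell$ is a function of one observation with $E\ell=0$ and $E|\ell|^2<\infty$. The term $\zeta_n$ is independent of the region's data, and $\sqrt n\,\zeta_n\dto N(0,\Omega)$, where $\Omega$ may be zero.
\end{assumption}

This covers known square-integrable weights, for which there is no $\theta$. It also covers correctly specified regular models for the sampling and propensity scores. The term $\zeta_n$ accounts for data from other regions or from an external sample. Under (M), no model or rate for the weights is needed; see Proposition~\ref{p2}(iii).

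\subsection{Calibration Weights}
Let $g(X)$ be the vector of calibrated functions, with first component $1$. Let $\tilde g$, also with first component $1$, estimate $g^*=E_{F^*}g$. The calibration weights $\hat p_i$ minimize $\sum_ip_i\log p_i$ subject to $\sum_ip_ig(X_i)=\tilde g$ \citep{Hain}. We take $\hat w_{zi}=n\hat p_iq_{zi}$. As in the proof of HHW, the sampling model is log-linear. The next result is of a standard type \citep[cf.][]{ZP}, and we prove it for completeness.

\begin{proposition}\label{p1}
Suppose that $\gamma=\exp(\theta_0^Tg)$, that $\Gamma=E_{F^*}gg^T$ is nonsingular, and that $E\{q_z^2\exp(2\theta^Tg)\}<\infty$ for $\theta$ near $\theta_0$ and $z=0,1$. Suppose also that $\tilde g-g^*=\Pn m+\eta_n+o_p(n^{-1/2})$, where $m$ and $\eta_n$ satisfy the conditions imposed on $\ell$ and $\zeta_n$. Then the calibration weights exist with probability tending to one, and Assumption~\ref{a3} holds with
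\[
\ell=\Gamma^{-1}(m-\gamma g+g^*),\qquad \zeta_n=\Gamma^{-1}\eta_n.
\]
\end{proposition}

If $\pi$ is estimated, its parameter is appended to $\theta$, subject to the moment condition in Assumption~\ref{a3}.

\section{Weighted Kaplan--Meier RMST Difference}\label{s4}

\subsection{Large Sample Properties}
Let $\tilde N_z=\Pn\hat w_zN$, $\tilde Y_z=\Pn\hat w_zY$ and $\tilde Y_z^{(2)}=\Pn\hat w_z^2Y$. Define
\[
\tilde S_z(t)=\prod_{u\le t}\Big\{1-\frac{\Delta\tilde N_z(u)}{\tilde Y_z(u)}\Big\},\qquad
\tilde A_z(u)=\int_u^{t^*}\tilde S_z(t)\,dt,\qquad \tilde\mu_z=\tilde A_z(0),
\]
with $0/0=0$. With $\tilde W_z=n\tilde Y_z^2/\tilde Y_z^{(2)}$, the estimators of HHW are
\[
\KM=\tilde\mu_1-\tilde\mu_0,\qquad
\hat\sigma_{KM}^2=n\sum_{z=0,1}\int\frac{\tilde A_z^2\,d\tilde N_z}{\tilde W_z(\tilde Y_z-\Delta\tilde N_z)}.
\]
Their limits involve
\[
h_z=\frac{A_zS_{z-}}{S_zy_z}=\frac{A_z}{y_z(1-\Delta\Lambda_z)},\qquad
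\psi_z=-\int h_z\,dM_z,\qquad
B=E\{\dot w_1(\theta_0)\psi_1-\dot w_0(\theta_0)\psi_0\},
\]
and the two variances
\[
\sigma^2=E(w_1\psi_1-w_0\psi_0+B^T\ell)^2+B^T\Omega B,\qquad
v=\sum_{z=0,1}\int\frac{A_z^2\,y_z^{(2)}\,d\Lambda_z}{y_z^2(1-\Delta\Lambda_z)}.
\]

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a3} and (C) hold. As $n\to\infty$:
\begin{enumerate}
\item[(a)] $\KM\pto\Delta_r(t^*)$ and $\sqrt n\{\KM-\Delta_r(t^*)\}\dto N(0,\sigma^2)$.
\item[(b)] $\hat\sigma_{KM}^2\pto v$. If $\Lambda_0$ and $\Lambda_1$ are continuous, the variance displayed by HHW, $n\sum_z\int A_z^2\,d\Lambda_z/\tilde W_z$, also tends to $v$ in probability.
\item[(c)] If (M) holds, then $\sigma^2=v$.
\end{enumerate}
\end{theorem}

Thus, under (M), we recover consistency, asymptotic normality and the variance estimator of HHW. When the hazard has jumps, the limiting variance contains the factor $1-\Delta\Lambda_z$, which their estimator already takes into account.

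\subsection{Complements}
The following statements are not used in the proof of Theorem~\ref{t1}. They show how far its hypotheses can be relaxed, and how to estimate $\sigma^2$ when (M) fails. Define the plug-in quantities
\[
\tilde h_z=\frac{\tilde A_z}{\tilde Y_z-\Delta\tilde N_z},\qquad
\tilde\psi_z=-\int\tilde h_z\Big(dN-Y\frac{d\tilde N_z}{\tilde Y_z}\Big),\qquad
\hat B=\Pn\{\dot w_1(\hat\theta)\tilde\psi_1-\dot w_0(\hat\theta)\tilde\psi_0\}.
\]

\begin{proposition}\label{p2}
Suppose that Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{a3}, $\tilde S_z$ converges in probability, uniformly on $J$, to the survival function $S_z^\circ$ with hazard $d\Lambda_z^\circ=dE(w_zN)/y_z$. Both curves are therefore consistent if and only if (C) holds.
\item[(ii)] Under Assumption~\ref{a3} and (C), if $\Pn|\hat\ell-\ell|^2\pto0$ and $\hat\Omega\pto\Omega$, then
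\[
\Pn(\hat w_1\tilde\psi_1-\hat w_0\tilde\psi_0+\hat B^T\hat\ell)^2+\hat B^T\hat\Omega\hat B\pto\sigma^2.
\]
\item[(iii)] Under (M), the limits in Theorem~\ref{t1} hold with $\sigma^2=v$ if Assumption~\ref{a3} is replaced by the following. The weights are nonnegative, vanish off their arm, and are computed from the $(X_i,Z_i)$ and from data independent of the region's sample; $Ew_z^2<\infty$; and $\Pn(\hat w_z-w_z)^2\pto0$.
\end{enumerate}
\end{proposition}

Part (ii) is the RMST version of the plug-in estimators of \citet{DW} and \citet{ZSY}. For unweighted estimators, minimal conditions of the kind in part (i) are studied by \citet{OH}.

\section{Two Counterexamples}\label{s5}
In both examples, $\pi=1/2$, $X$ is Bernoulli$(1/2)$ under $F^*$, and $T(0)$ is uniform on $(3,4)$. Calibration uses $g=(1,X)^T$ and the known target mean. Enrollment depends only on $X$ and has positive probability. As $X$ is binary, the sampling score is log-linear. All four assumptions of HHW hold, as do Assumptions \ref{a1}--\ref{a3}.

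\subsection{Consistency Can Fail Without (C)}
Take $t^*=2$ and $F_r=F^*$. Let $T(1)$ be uniform on $(1,2)$ if $X=0$ and on $(3,4)$ if $X=1$. Treated patients with $X=1$ are censored at time $1/2$ with probability $1/2$, independently of their event times. Nobody else is censored. For $1\le t<2$,
\[
S_1(t)=1-\tfrac12(t-1),\qquad S_1^\circ(t)=y_1(t)/y_1(1)=1-\tfrac23(t-1).
\]
Hence $\mu_1=7/4$, whereas $\tilde\mu_1\pto5/3$ by Proposition~\ref{p2}(i). The control arm has no bias. So $\KM-\Delta_r(t^*)\pto-1/12$ for both weighting methods.

\subsection{The Variance Formula Can Fail Without (M)}
Take $t^*=1$ and no censoring, so that (C) holds. Let $T(1)$ be uniform on $(0,1)$ if $X=1$ and on $(3,4)$ if $X=0$. The control arm contributes nothing to either variance. In the treated arm,
\[
y_1=S_1=1-t/2,\qquad A_1=S_1^2-1/4,\qquad \psi_1=\min(T,1)-3/4.
\]
The conditional second moment of $\psi_1$ is $7/48$ given $X=1$ and $1/16$ given $X=0$.

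First let $P(X=1)=1/4$ in the trial, and use the true sampling weights $\gamma(1)=2$ and $\gamma(0)=2/3$. Then $y_1^{(2)}=4S_1-4/3$, and
\[
\sigma^2=2\cdot\tfrac7{48}+\tfrac23\cdot\tfrac1{16}=\tfrac13,\qquad
v=\int_{1/2}^1\frac{(s^2-1/4)^2(4s-4/3)}{s^3}\,ds=\tfrac23\log2-\tfrac5{24}\approx0.254.
\]
So $\hat\sigma_{KM}^2$ is too small even though the weights are known.

Next let $F_r=F^*$ and use calibration weights. Then $y_1^{(2)}=2S_1$ and $v=Ew_1^2\psi_1^2=5/24$. Proposition~\ref{p1} gives $B^T\ell=-E(\psi_1\mid X,Z=1)=X/2-1/4$. Hence $\sigma^2=5/24-1/16=7/48$, and $\hat\sigma_{KM}^2$ is too large.

\section{Discussion}\label{s6}
The linearization of the weighted KM estimator does not need a sharp rate for the curve. A crude rate, obtained from second moments, is enough once it is substituted back into the same bound. Continuous and discrete event times are handled together. Estimated weights add one term to that bound.

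In applications the covariates are chosen because they affect the outcome, so (M) will often fail. If censoring is unrelated to them, the estimator remains consistent, but its variance should be estimated as in Proposition~\ref{p2}(ii). We have not addressed the G-formula, Hajek and augmented estimators in Theorems 2--4 of HHW.

\section*{Appendix A: Proof of Proposition 1}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
For a fixed $j$ and small $\epsilon$, the function $\sup_{|\theta-\theta_0|\le\epsilon}|g|^je^{\theta^Tg}$ is at most a constant times $\sum_se^{(\theta_0+2\epsilon s)^Tg}$, where $s$ runs over all vectors of signs. It is therefore square integrable after multiplication by $q_z$. Since $E(q_z^2\mid X)\ge1$, it is also square integrable itself. This gives the required moments.

Let $\Phi(\theta)=\Pn e^{\theta^Tg}-\theta^T\tilde g$. Its gradient at $\theta_0$ is $\Pn\gamma g-\tilde g=O_p(n^{-1/2})$. On the ball of radius $n^{-1/4}$ around $\theta_0$, its Hessian converges uniformly in probability to $\Gamma$, by the law of large numbers and the bound with $j=3$. With probability tending to one, Taylor's formula then gives $\Phi>\Phi(\theta_0)$ on the boundary of the ball. So $\Phi$ has a stationary point $\hat\theta$ inside. Expanding the gradient yields
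\[
\hat\theta-\theta_0=\Gamma^{-1}(\tilde g-\Pn\gamma g)+o_p(n^{-1/2}).
\]
Stationarity says that $p_i=n^{-1}e^{\hat\theta^Tg(X_i)}$ meets the constraints. Any other feasible $p'$ has $\sum p_i'\log p_i=\sum p_i\log p_i$. Therefore
\[
\sum p_i'\log p_i'-\sum p_i\log p_i=\sum p_i'\log(p_i'/p_i)>0,
\]
and $p=\hat p$. \qed

\section*{Appendix B: Proof of Theorem 1}
\setcounter{equation}{0}\renewcommand{\theequation}{B.\arabic{equation}}

\subsection*{B.1 Notations}
We treat one arm at a time and omit $z$. For a function $f(u,e)$ on $[0,\infty)\times\{0,1\}$, let $\|f\|$ be its supremum norm. Let $V(f)$ be the sum over $e=0,1$ of its total variation in $u$. For functions of time alone, $\|\cdot\|$ and $V$ are taken over $J$. Define two nonnegative measures by
\[
Qf=E\{wf(U,\delta)\},\qquad \tilde Qf=\Pn\hat wf(U,\delta).
\]
The first is a probability measure. By the mean value theorem and Assumption~\ref{a3},
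\begin{equation}\label{b1}
\Pn(\hat w-w)^2=O_p(n^{-1}).
\end{equation}
Also $S(t^*-)=E\{wI(T\ge t^*)\}\ge y(t^*)>0$. Hence $1/S$, $1/y$ and $\Lambda$ are bounded and monotone on $J$.

\subsection*{B.2 Lemma 1}
\begin{lemma}\label{l1}
For each integer $k\ge1$ there is a partition of $[0,\infty)\times\{0,1\}$ into at most $4k$ cells, depending only on $Q$, such that for all $f$ of bounded variation,
\begin{equation}\label{b2}
|\tilde Qf-Qf|\le\|f\|D_k+V(f)/k,\qquad D_k=\sum_{\text{cells }\mathcal I}|\tilde Q(\mathcal I)-Q(\mathcal I)|.
\end{equation}
For every nonrandom sequence $k=k_n$, we have $D_k=O_p(\sqrt{k/n})$.
\end{lemma}

\begin{proof}
For each $e$ and $1\le j<k$, mark the first $u$, if there is one, at which $Q([0,u]\times\{e\})\ge j/k$. The cells are the marked points and the intervals that remain. Each interval has $Q$-mass at most $1/k$.

Let $f^+$ be equal, on each cell, to the supremum of $f$ over that cell. Since $\tilde Q$ is nonnegative,
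\[
\tilde Qf-Qf\le(\tilde Q-Q)f^++Q(f^+-f)\le\|f\|D_k+V(f)/k.
\]
The last step holds because $f^+=f$ at the marked points, and the oscillations of $f$ over the intervals sum to at most $V(f)$. Applying this to $-f$ as well proves \eqref{b2}.

Replacing $\hat w$ by $w$ changes $D_k$ by at most $\Pn|\hat w-w|=O_p(n^{-1/2})$. After that replacement, the Cauchy--Schwarz inequality bounds its mean by
\[
\sum_{\mathcal I}\big[E\{w^2I((U,\delta)\in\mathcal I)\}/n\big]^{1/2}\le(4k\,Ew^2/n)^{1/2}.
\]
Markov's inequality completes the proof.
\end{proof}

Inequality \eqref{b2} holds for every sample and all $f$ at once. So $f$ may depend on the data in any way.

\subsection*{B.3 Linearization of the Restricted Mean}
Let $d\tilde M=d\tilde N-\tilde Y\,d\Lambda$. For a bounded function $b$ on $J$, write $\int b\,dM=f_b(U,\delta)$, where
\[
f_b(u,e)=e\,b(u)I(u<t^*)-\int_{[0,u]\cap J}b\,d\Lambda.
\]
With $c=1+2\Lambda(t^*-)$, we have $\|f_b\|\le c\|b\|$ and $V(f_b)\le c\{\|b\|+V(b)\}$. Also $\tilde Qf_b=\int b\,d\tilde M$, and $Qf_b=0$ by (C). Lemma~\ref{l1} therefore gives, for all $b$,
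\begin{equation}\label{b3}
\Big|\int b\,d\tilde M\Big|\le c\|b\|D_k+c\{\|b\|+V(b)\}/k.
\end{equation}
To bound $V(b)$, we use one fact: a product of $j$ monotone functions with values in $[0,\kappa]$ has variation at most $j\kappa^j$.

\medskip\noindent\emph{Step 1: an exact identity.}
Apply Lemma~\ref{l1} with $k=\lceil n^{1/3}\rceil$ to the functions $I(u\ge t)$. This gives
\begin{equation}\label{b4}
\sup_t|\tilde Y(t)-y(t)|=O_p(n^{-1/3}).
\end{equation}
We may thus work on the event $\tilde Y(t^*)\ge y(t^*)/2$, whose probability tends to one. On $J$ we have $d\tilde S=-\tilde S_-\,d\tilde N/\tilde Y$ and $d(1/S)=d\Lambda/S$. The product rule gives
\[
d(\tilde S/S)=\frac{d\tilde S}{S}+\tilde S_-\,d(1/S)=-\frac{\tilde S_-}{S\tilde Y}\,d\tilde M.
\]
Integrating yields Duhamel's identity,
\begin{equation}\label{b5}
\tilde S(t)-S(t)=-S(t)\int_{[0,t]}\frac{\tilde S_-}{S\tilde Y}\,d\tilde M,\qquad t\in J.
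\end{equation}

\noindent\emph{Step 2: a crude rate.}
The integrand in \eqref{b5}, including the indicator of $[0,t]$, is a product of four monotone functions. They are bounded by a constant that depends on neither $t$ nor $n$. So \eqref{b3} with $k=\lceil n^{1/3}\rceil$ gives
\begin{equation}\label{b6}
\|\tilde S-S\|=O_p(n^{-1/3}).
\end{equation}

\noindent\emph{Step 3: the remainder.}
Integrate \eqref{b5} over $t\in J$ and use Fubini's theorem:
\[
\tilde\mu-\mu=-\int h\,d\tilde M-\int b_n\,d\tilde M,\qquad
b_n=\frac AS\Big(\frac{\tilde S_-}{\tilde Y}-\frac{S_-}{y}\Big).
\]
The function $b_n$ is a difference of two products of bounded monotone functions, so $V(b_n)$ is bounded. By \eqref{b4} and \eqref{b6}, $\|b_n\|=O_p(n^{-1/3})$. Now use \eqref{b3} with $k=\lceil n^{5/9}\rceil$, for which $D_k=O_p(n^{-2/9})$. It gives $\int b_n\,d\tilde M=O_p(n^{-5/9})$. Hence
\begin{equation}\label{b7}
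\tilde\mu-\mu=\Pn\hat w\psi+O_p(n^{-5/9}).
\end{equation}

\subsection*{B.4 Completion of the Proof}
\noindent\emph{Part (a).}
The variable $\psi$ is bounded, and $Ew\psi=0$ by (C). By dominated convergence, $E\sup_{|\theta-\theta_0|\le\epsilon}|\dot w(\theta)-\dot w(\theta_0)|\to0$ as $\epsilon\to0$. The mean value theorem and the law of large numbers therefore give
\[
\Pn\hat w\psi=\Pn w\psi+E\{\dot w(\theta_0)\psi\}^T(\hat\theta-\theta_0)+o_p(n^{-1/2}).
\]
Insert this in \eqref{b7} and subtract the two arms. Since $5/9>1/2$,
\[
\KM-\Delta_r(t^*)=\Pn(w_1\psi_1-w_0\psi_0+B^T\ell)+B^T\zeta_n+o_p(n^{-1/2}).
\]
The first two terms on the right are independent. The central limit theorem and Slutsky's lemma prove (a).

\medskip\noindent\emph{Part (b).}
Condition (C) says that $dE(wN)=y\,d\Lambda$. For fixed $k$, we have $D_k\pto0$ by the law of large numbers and $\Pn|\hat w-w|\pto0$. Letting $k\to\infty$ in \eqref{b2} shows that $\tilde Y\to y$ and $\Delta\tilde N\to y\Delta\Lambda$, uniformly in probability. By \eqref{b1} and the Cauchy--Schwarz inequality, $\Pn|\hat w^2-w^2|\pto0$. The same argument with the weights $w^2/Ew^2$ and $\hat w^2/Ew^2$ thus gives $\|\tilde Y^{(2)}-y^{(2)}\|\pto0$. Finally, $\|\tilde A-A\|\pto0$ by \eqref{b6}.

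On $J$ we have $\tilde Y-\Delta\tilde N\ge\tilde Y(t^*)$ and $y(1-\Delta\Lambda)\ge y(t^*)$. So the integrand of $\hat\sigma_{KM}^2$ converges uniformly in probability:
\[
\frac{\tilde A^2\tilde Y^{(2)}}{\tilde Y^2(\tilde Y-\Delta\tilde N)}\longrightarrow\phi=\frac{A^2y^{(2)}}{y^3(1-\Delta\Lambda)}.
\]
The mass of $d\tilde N$ is $O_p(1)$, and $\phi$ is bounded and nonrandom. The law of large numbers gives $\int\phi\,d\tilde N\pto\int\phi\,y\,d\Lambda$. Summing over the arms proves $\hat\sigma_{KM}^2\pto v$. The second claim follows because $n/\tilde W=\tilde Y^{(2)}/\tilde Y^2$ converges uniformly to $y^{(2)}/y^2$.

\medskip\noindent\emph{Part (c).}
Under (M), $E(\xi\int b\,dM)=0$ whenever $b$ is bounded and nonrandom and $\xi$ is an integrable function of $(X,Z)$ that vanishes off the arm. Taking $\xi=\dot w(\theta_0)$ gives $B=0$. As $w_0w_1=0$, it follows that $\sigma^2=\sum_zEw_z^2\psi_z^2$.

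Put $H(u)=\int_{[0,u]}h\,d\Lambda$, so that $-\psi=\int h\,dN-\int Y\,dH$. Since $N$ has at most one jump and $d(H^2)=(2H-h\Delta\Lambda)h\,d\Lambda$,
\begin{align*}
\psi^2&=\int(h^2-2hH)\,dN+\int Y(2H-h\Delta\Lambda)h\,d\Lambda\\
&=\int(h^2-2hH)\,dM+\int h^2(1-\Delta\Lambda)Y\,d\Lambda.
\end{align*}
Multiply by $w^2$ and take expectations. The first term vanishes, by the choice $\xi=w^2$. The second becomes $\int h^2(1-\Delta\Lambda)y^{(2)}\,d\Lambda$, which is this arm's term in $v$. \qed

\section*{Appendix C: Proof of Proposition 2}
\noindent\emph{Part (i).}
On $J$, the measure $d\Lambda^\circ$ has mass at most $1/y(t^*)$ and atoms at most $1-y(t^*)$. So $S^\circ$ is bounded away from zero there. Condition (C) holds by construction when $\Lambda$ is replaced by $\Lambda^\circ$. Steps 1 and 2 of Appendix B.3 then apply to $S^\circ$ and give $\|\tilde S-S^\circ\|\pto0$. Finally, $S^\circ=S$ on $J$ exactly when $\Lambda^\circ=\Lambda$ there, which is (C).

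\medskip\noindent\emph{Part (ii).}
The limits in the proof of Theorem~\ref{t1}(b) give $\|\tilde h-h\|\pto0$ and $\|\tilde h/\tilde Y-h/y\|\pto0$. The function $h/y$ has bounded variation. By Lemma~\ref{l1}, therefore, $\int_{[0,u]}(\tilde h/\tilde Y)\,d\tilde N\to H(u)$ uniformly in probability. Hence $\max_i|\tilde\psi_i-\psi_i|\pto0$. Together with \eqref{b1} and the continuity of $\dot w$, this gives $\Pn(\hat w\tilde\psi-w\psi)^2\pto0$ and $\hat B\pto B$. The claim follows from the triangle inequality in $L^2(\Pn)$ and the law of large numbers.

\medskip\noindent\emph{Part (iii).}
Rescale so that $\Pn\hat w=1$; the factor tends to one. Let $\mathcal B$ be generated by the $(X_i,Z_i)$ and the external data. Given $\mathcal B$, the weights are constants and the pairs $(U_i,\delta_i)$ are independent.

Use Lemma~\ref{l1} with $\bar Q=E(\tilde Q\mid\mathcal B)$ in place of $Q$. The calculation in its proof gives $E(D_k\mid\mathcal B)\le(4k\,\Pn\hat w^2/n)^{1/2}$, and (M) gives $\bar Qf_b=0$. So \eqref{b3} holds, and \eqref{b4} holds with $\bar y=E(\tilde Y\mid\mathcal B)$ in place of $y$. The fixed-$k$ argument of Appendix B.4 still gives $\sup_t|\tilde Y(t)-y(t)|\pto0$. Hence $\bar y\to y$ uniformly in probability.

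Steps 1--3 now apply with $\bar y$ in place of $y$. They give \eqref{b6} and
\[
\tilde\mu-\mu=-\Pn\hat wf_{\bar h}+O_p(n^{-5/9}),\qquad \bar h=hy/\bar y.
\]
Given $\mathcal B$, the difference $\Pn(\hat wf_{\bar h}-wf_h)$ is an average of independent centered terms. Its conditional variance is at most
\[
c^2n^{-1}\,\Pn\big(|\hat w-w|\,\|\bar h\|+w\|\bar h-h\|\big)^2=o_p(n^{-1}).
\]
By Chebyshev's inequality, $\tilde\mu-\mu=\Pn w\psi+o_p(n^{-1/2})$. The central limit theorem and the calculation in part (c) give the limit $N(0,v)$. The proof of part (b) used only \eqref{b6} and $\Pn(\hat w-w)^2\pto0$, so it is unchanged. \qed

\begin{thebibliography}{99}

\bibitem[Conner et al.(2019)]{Conner}
Conner, S. C., Sullivan, L. M., Benjamin, E. J., LaValley, M. P., Galea, S. and Trinquart, L. (2019). Adjusted restricted mean survival times in observational studies. \emph{Statistics in Medicine} 38, 3832--3860.

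\bibitem[Deng and Wang(2024)]{DW}
Deng, Y. and Wang, R. (2024). Adjusted Nelson--Aalen estimators by inverse treatment probability weighting with an estimated propensity score. arXiv:2410.00338.

\bibitem[Fleming and Harrington(1991)]{FH}
Fleming, T. R. and Harrington, D. P. (1991). \emph{Counting Processes and Survival Analysis}. Wiley.

\bibitem[Gill(1983)]{Gill}
Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Annals of Statistics} 11, 49--58.

\bibitem[Gill and Johansen(1990)]{GJ}
Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Annals of Statistics} 18, 1501--1555.

\bibitem[Hainmueller(2012)]{Hain}
Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis} 20, 25--46.

\bibitem[Hua et al.(2024)]{HHW}
Hua, K., Hong, H. and Wang, X. (2024). Inference of treatment effect and its regional modifiers using restricted mean survival time in multi-regional clinical trials. arXiv:2404.08128.

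\bibitem[Lo and Singh(1986)]{LS}
Lo, S.-H. and Singh, K. (1986). The product-limit estimator and the bootstrap: some asymptotic representations. \emph{Probability Theory and Related Fields} 71, 455--465.

\bibitem[Overgaard and Hansen(2019)]{OH}
Overgaard, M. and Hansen, S. N. (2019). On the assumption of independent right censoring. arXiv:1905.02508.

\bibitem[Stute(1995)]{Stute}
Stute, W. (1995). The central limit theorem under random censorship. \emph{Annals of Statistics} 23, 422--439.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Xie and Liu(2005)]{XL}
Xie, J. and Liu, C. (2005). Adjusted Kaplan--Meier estimator and log-rank test with inverse probability of treatment weighting for survival data. \emph{Statistics in Medicine} 24, 3089--3110.

\bibitem[Xu et al.(2026)]{Xu}
Xu, W., Zhang, Y., Gerhard, T. and Tan, Z. (2026). Re-examining and calibrating weighted survival analysis for causal inference. arXiv:2605.15702.

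\bibitem[Zhang et al.(2025)]{ZSY}
Zhang, Z., Shao, Y. and Ye, Z. (2025). Variance estimation for the inverse probability of treatment weighted Kaplan--Meier estimator. arXiv:2511.01110.

\bibitem[Zhao and Percival(2017)]{ZP}
Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. \emph{Journal of Causal Inference} 5(1).

\end{thebibliography}

\end{document}
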